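# THE CENTRAL DIFFERENCE SCHEME FOR THE SPLIT CONVEX FEASIBILITY PROBLEM CONVERGES FOR EXACTLY ONE SECOND ITERATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Hu, Zhu and Fang proposed the central difference scheme as a discretization of their dynamical system for the split convex feasibility problem. We determine when it converges. Let the problem be solvable and let $0<\gamma<2/\|A\|^2$. For every time step and every first iterate $x_0$, exactly one second iterate $Sx_0$ gives a convergent sequence, and its limit is a solution. The convergent sequences are precisely those that never turn through an obtuse angle. Almost every starting pair that does not consist of two solutions gives an unbounded sequence. The map $S$ is a monotone homeomorphism, $\frac13$-Hölder continuous on bounded sets, and it is an exact one-step method underlying the scheme. It also exists for every nonexpansive map with a fixed point on a Hilbert space, and in this larger class the exponent $\frac13$ is optimal. We obtain two convergent modifications of the scheme: an implicit one for all time steps and an explicit one under a step restriction.

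*2020 Mathematics Subject Classification.* Primary: 65K10, 65L20; Secondary: 47H05, 47H09.

*Key words and phrases.* Split convex feasibility problem, central difference scheme, monotone operator, underlying one-step method.

## 1. Introduction

Let $C\subset\mathbb R^n$ and $Q\subset\mathbb R^m$ be nonempty closed convex sets, and let $A\neq0$ be an $m\times n$ matrix. The split convex feasibility problem (SCFP) of Censor and Elfving [7] asks for a point $x$ with
$$x\in C,\qquad Ax\in Q. \tag{1}$$
We assume that its solution set $\Lambda$ is nonempty. Byrne's CQ-algorithm [5, 6] iterates the map
$$T=P_C\circ\big(I-\gamma A^T(I-P_Q)A\big),\qquad 0<\gamma<2/\|A\|^2. \tag{2}$$
Tan, Hu, Zhu and Fang [15] studied the dynamical system
$$\dot x(t)=\lambda\big(Tx(t)-x(t)\big),\qquad\lambda>0. \tag{3}$$
Its trajectories converge to solutions, with residual $o(1/\sqrt t)$, and the convergence is exponential for $x(0)\in C$ under bounded linear regularity. Boţ and Csetnek [3] treated (3) for general nonexpansive maps.

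One motivation given in [15] is that other discretizations of (3) lead to new algorithms. The example offered is the central difference scheme with time step $h>0$,
$$x_{k+1}=x_{k-1}+2h\lambda\,(Tx_k-x_k),\qquad k\ge1. \tag{4}$$
Figure 2 of [15] shows a run in which (4) appears to converge, but the scheme is not analyzed there. This raises the question: *for which starting pairs $(x_0,x_1)$ does (4) solve the SCFP?*

Scheme (4) is also known as the explicit midpoint or leapfrog rule. Its weak instability on linear problems is classical [8]. For nonlinear problems, Ushiki [16] found chaotic orbits, and Sanz-Serna [14] explained the instability through an augmented system. Kirchgraber [10] proved that a strongly stable multistep method with a small step has an exact underlying one-step method. His theorem excludes (4), for which the general theory gives only a formal series [9, Chapter XV]. The stable manifold theorem is local and needs a hyperbolic equilibrium, whereas the map (2) is nonsmooth and its fixed points need not be isolated. Axelsson and Verwer [1] stabilized the rule on a finite interval by a terminal condition; see also [4].

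We answer the question globally, for every $h>0$ and with no regularity assumption on (1). For each $x_0$ there is exactly one $x_1=Sx_0$ for which (4) converges, and then $x_k=S^kx_0$. The map $S$ is the unique maximal monotone solution of
$$S^{-1}-S=2h\lambda(I-T).$$
Its iterates approximate (3) on bounded time intervals and have the convergence rates established for (3) in [15]. Every other sequence generated by (4) is unbounded or asymptotically alternates between two different solutions. To our knowledge, the existence of an exact global one-step method underlying the midpoint rule for such fields is new.

Some of our tools are classical. The product $\langle x_k,x_{k+1}\rangle$ is the usual discrete energy of leapfrog schemes, and their preservation of volume is well known [14, 16]. Selecting a solution by a condition at infinity is familiar from second-order monotone difference equations [12]. There a maximum principle makes the resulting one-step map nonexpansive. Here $S$ need not even be Lipschitz, and our estimates come from comparing a sequence with its own shifts.

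Section 2 collects the tools. Section 3 constructs $S$ and describes all sequences generated by (4). Section 4 derives convergent algorithms, Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

Unless we specify the SCFP, $\mathcal H$ is a real Hilbert space, $T:\mathcal H\to\mathcal H$ is nonexpansive, and $\Lambda=\operatorname{Fix}T\neq\emptyset$. The first lemma shows that this setting includes (2).

**Lemma 2.1.** (See [5, 6] and the proof of [15, Theorem 3.5].) *For a solvable SCFP, the map (2) is nonexpansive and its fixed points are the solutions of (1). With $c_\gamma=\gamma(2-\gamma\|A\|^2)$,*
$$\|Tx-z\|^2\le\|x-z\|^2-c_\gamma\operatorname{dist}^2(Ax,Q),\qquad x\in\mathbb R^n,\ z\in\Lambda .$$

**Lemma 2.2.** (See [2].)

*(a) If $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$, then $x\in\Lambda$.*

*(b) (Opial) If $\|x_k-z\|$ converges for every $z\in\Lambda$, and all weak cluster points of $(x_k)$ lie in $\Lambda$, then $(x_k)$ converges weakly to a point of $\Lambda$.*

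*(c) A Lipschitz and strongly monotone map of a Hilbert space into itself is bijective. Its inverse is Lipschitz and strongly monotone.*

**Definition 2.3.** (See [17].) The SCFP is *boundedly linearly regular* if for every bounded set $B\subset C$ there is $\kappa>0$ such that $\operatorname{dist}(x,\Lambda)\le\kappa\operatorname{dist}(Ax,Q)$ for all $x\in B$.

Put $G=2h\lambda(I-T)$ and $L=4h\lambda$. Nonexpansiveness of $T$ is equivalent to
$$\langle Gx-Gy,x-y\rangle\ge\tfrac1L\|Gx-Gy\|^2,\qquad x,y\in\mathcal H. \tag{5}$$
In particular, $G$ is $L$-Lipschitz. Scheme (4) reads $x_{k+1}=x_{k-1}-Gx_k$.

**Definition 2.4.** An *orbit* is a sequence $(x_k)_{k\ge0}$ satisfying (4). We put $x_{-1}=x_1+Gx_0$ and $d_k=x_{k+1}-x_k$, so that
$$d_{k-1}+d_k=-Gx_k,\qquad k\ge0. \tag{6}$$
The orbit is *regular* if $d_k\to0$. It makes an *obtuse turn* at $x_k$, $k\ge1$, if $\langle d_{k-1},d_k\rangle<0$.

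Shifts of an orbit are orbits, and so is $a,b,a,b,\dots$ for any $a,b\in\Lambda$. We shall often use the identities
$$\langle u,v\rangle=\Big\|\frac{u+v}2\Big\|^2-\frac14\|u-v\|^2,\qquad \|u\|^2+\|v\|^2=2\langle u,v\rangle+\|u-v\|^2. \tag{7}$$

Given two sequences $(x_k)$ and $(y_k)$, we write
$$e_k=x_k-y_k,\qquad g_k=Gx_k-Gy_k,\qquad r_k=e_{k+1}-e_{k-1}+g_k,\qquad w_k=(-1)^k(e_{k+1}-e_k).$$
If both sequences are orbits, then $r_k=0$.

**Lemma 2.5.** *For any two sequences, $\|w_k-w_{k-1}\|=\|r_k-g_k\|$ and*
$$\langle e_k,e_{k+1}\rangle+\tfrac1L\|g_k\|^2\le\langle e_{k-1},e_k\rangle+\langle r_k,e_k\rangle. \tag{8}$$

*Proof.* We have $(-1)^k(w_k-w_{k-1})=e_{k+1}-e_{k-1}=r_k-g_k$. Take the inner product of the last equality with $e_k$ and use (5). ∎

**Lemma 2.6.** *For an orbit and a point $z\in\Lambda$, set*
$$q_k=\langle x_k-z,x_{k+1}-z\rangle,\qquad p_k=\langle d_k,d_{k+1}\rangle,\qquad s_k=\langle Gx_k,Gx_{k+1}\rangle .$$
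*Then, for all $k\ge0$,*
$$q_k+\tfrac1L\|Gx_k\|^2\le q_{k-1},\qquad p_k+\tfrac1L\|Gx_{k+1}-Gx_k\|^2\le p_{k-1},\qquad s_{k+1}\le s_k. \tag{9}$$

*Proof.* Apply (8) with $e_k=x_k-z$, with $e_k=x_{k+1}-x_k$, and with $e_k=x_{k-1}-x_{k+1}=Gx_k$. Each of these is a difference of two orbits. ∎

## 3. Convergence and instability

We first characterize regular orbits and show that they converge. We then prove that exactly one of them starts at each point.

**Theorem 3.1.** *An orbit is regular if and only if it makes no obtuse turn. Every regular orbit has the following properties:*

*(i) $\|d_k\|\le\|Gx_k\|\le(2+\frac12\sqrt L)\|Gx_0\|$ for all $k\ge0$;*

*(ii) for $z\in\Lambda$ and $R=\|x_0-z\|$,*
$$2\sum_{k\ge0}\|d_k\|^2\le\sum_{k\ge0}\|Gx_k\|^2\le L(1+L)R^2,\qquad \sup_{k\ge0}\|x_k-z\|\le2(1+L)R;$$

*(iii) $(x_k)$ converges weakly to a point of $\Lambda$;*

*(iv) $\|Tx_k-x_k\|=o(1/\sqrt k)$.*

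*Proof.* If the orbit is regular, the nonincreasing sequence $(p_k)$ tends to $0$. It is therefore nonnegative, and there is no obtuse turn.

Conversely, suppose that there is no obtuse turn. By (9), $p_k\ge0$ for all $k\ge-1$. Hence (6) gives
$$\|d_{k-1}\|^2+\|d_k\|^2\le\|Gx_k\|^2,\qquad p_{k-1}\le\tfrac14\|Gx_k\|^2,\qquad k\ge0. \tag{10}$$
From (9) and (7) we obtain
$$\|Gx_{k+1}-Gx_k\|^2\le Lp_{k-1},\qquad \|Gx_k\|^2\le2s_k+Lp_{k-1}. \tag{11}$$
Let $\ell=\frac12\sqrt L$. Then $Lp_{k-1}\le Lp_{-1}\le\ell^2\|Gx_0\|^2$. The first inequality of (11) with $k=0$ now gives $s_k\le s_0\le(1+\ell)\|Gx_0\|^2$. Consequently
$$\|Gx_k\|^2\le(2+2\ell+\ell^2)\|Gx_0\|^2,$$
which together with (10) proves (i).

By (i) and (7), the sequence $q_k\ge-\frac14\|d_k\|^2$ is bounded below. So (9) yields $\sum\|Gx_k\|^2<\infty$. By (10) the orbit is regular, and hence $\lim q_k\ge0$. Moreover,
$$q_{-1}=R^2-\langle d_{-1},x_0-z\rangle\le R^2+R\|Gx_0\|\le(1+L)R^2.$$
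Summing (9) and (10) gives the first part of (ii). The second part follows from
$$\|x_k-z\|^2+\|x_{k+1}-z\|^2=2q_k+\|d_k\|^2. \tag{12}$$

Since $d_k\to0$, (12) also shows that $\|x_k-z\|$ converges for every $z\in\Lambda$. As $Gx_k\to0$, Lemma 2.2 gives (iii).

Finally, $(s_k)$ and $(p_k)$ are nonincreasing, and they are absolutely summable by (ii). Thus both are $o(1/k)$, and (iv) follows from (11). ∎

**Lemma 3.2.** *Let $(x_k)$ and $(y_k)$ be regular orbits whose first terms are within distance $R$ of $\Lambda$. Then $\langle e_0,e_1\rangle\ge0$ and*
$$\|e_1-e_0\|^4\le8L^2(1+L)R^2\,\langle e_0,e_1\rangle. \tag{13}$$

*Proof.* Since $w_k\to0$, (7) gives $\liminf\langle e_k,e_{k+1}\rangle\ge0$. Summing (8), we get
$$\sum_{k\ge1}\|w_k-w_{k-1}\|^2=\sum_{k\ge1}\|g_k\|^2\le L\langle e_0,e_1\rangle .$$
Theorem 3.1(ii) gives $\sum_{k\ge0}\|w_k\|^2\le2L(1+L)R^2$. Now (13) follows from
$$\|w_0\|^2=\sum_{k\ge1}\big(\|w_{k-1}\|^2-\|w_k\|^2\big)\le2\Big(\sum_{k\ge0}\|w_k\|^2\Big)^{1/2}\Big(\sum_{k\ge1}\|w_k-w_{k-1}\|^2\Big)^{1/2}.\qquad∎$$

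**Theorem 3.3.** *For every $h>0$ and every $x_0\in\mathcal H$, there is exactly one $x_1\in\mathcal H$ for which the orbit of $(x_0,x_1)$ is regular.*

*Proof.* Uniqueness is (13) with $e_0=0$. For existence, translate so that $0\in\Lambda$. We proceed in two steps.

**Step 1: regularization.** For $0<\varepsilon\le1$, let $G_\varepsilon=G+\varepsilon I$. Then
$$G_\varepsilon=\frac{L+\varepsilon}2(I-T_\varepsilon),\qquad T_\varepsilon=\frac{LT-\varepsilon I}{L+\varepsilon}.$$
The map $T_\varepsilon$ is nonexpansive and fixes $0$. Hence Theorem 3.1 applies to $G_\varepsilon$, with $L+\varepsilon$ in place of $L$.

On the space $\ell^2(\mathcal H)$ of sequences $u=(u_k)_{k\ge1}$, define
$$(\mathcal Fu)_k=u_{k+1}-u_{k-1}+G_\varepsilon u_k,\qquad u_0:=x_0 .$$
Since $G0=0$, this is a Lipschitz map of $\ell^2(\mathcal H)$ into itself. It is $\varepsilon$-strongly monotone, because $\sum_{k\ge1}\langle e_{k+1}-e_{k-1},e_k\rangle=0$ for every square summable sequence with $e_0=0$.

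By Lemma 2.2(c), $\mathcal F$ has a zero. This zero defines a regular orbit $(x_k^\varepsilon)$ of $G_\varepsilon$ with $x_0^\varepsilon=x_0$. By Theorem 3.1(ii), there is a constant $M$ independent of $\varepsilon$ such that
$$\sup_k\|x_k^\varepsilon\|\le M,\qquad\sum_{k\ge0}\|x_{k+1}^\varepsilon-x_k^\varepsilon\|^2\le M^2. \tag{14}$$

**Step 2: passage to the limit.** Apply Lemma 2.5, for the map $G$, to $(x_k^\varepsilon)$ and $(x_k^{\varepsilon'})$. With $\delta=\varepsilon+\varepsilon'$, we have $e_0=0$, $\|e_k\|\le2M$ and $\|r_k\|\le\delta M$. Summing (8) and using (7), we find
$$\sum_{k=1}^N\|g_k\|^2\le L\Big(\frac14\|w_N\|^2+2NM^2\delta\Big).$$
Therefore
$$\|e_1\|=\|w_0\|\le\|w_N\|+\Big(\frac L4N\|w_N\|^2+2LN^2M^2\delta\Big)^{1/2}+NM\delta .$$

Fix $N_0\ge2$. By (14), $\sum_N\|w_N\|^2\le4M^2$. Since $\sum_{N\le N_0}1/N\ge\ln N_0$, some $N\in\{1,\dots,N_0\}$ satisfies $N\|w_N\|^2\le4M^2/\ln N_0$. Using this $N$, we obtain
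$$\limsup_{\varepsilon,\varepsilon'\to0}\|x_1^\varepsilon-x_1^{\varepsilon'}\|\le\frac{(2+\sqrt L)M}{\sqrt{\ln N_0}} .$$
As $N_0$ is arbitrary, $x_1^\varepsilon$ converges to a point $x_1$. By the recursion, each $x_k^\varepsilon$ converges to the $k$-th term of the orbit of $(x_0,x_1)$. This orbit is regular by (14) and Fatou's lemma. ∎

We denote the point $x_1$ of Theorem 3.3 by $Sx_0$. Shifts of regular orbits are regular, so the regular orbits are exactly the sequences $(S^kx_0)$.

**Remark 1.** In $\mathbb R^n$, an orbit converges if and only if it is regular, by Theorem 3.1(iii). Thus (4) converges if and only if $x_1=Sx_0$, and its limit then solves the SCFP.

**Theorem 3.4.** *The map $S$ has the following properties:*

*(i) $S$ is a monotone homeomorphism of $\mathcal H$, and $S^{-1}=S+G$;*

*(ii) if $x$ and $y$ are within distance $R$ of $\Lambda$, then*
$$\|Sx-Sy\|\le\max\Big\{2\|x-y\|,\ \big(128L^2(1+L)R^2\|x-y\|\big)^{1/3}\Big\};$$

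*(iii) $S$ is the only maximal monotone operator $\mathcal M$ with $\mathcal M^{-1}=\mathcal M+G$.*

*Proof.* Monotonicity is part of Lemma 3.2. If $\|e_1\|\ge2\|e_0\|$, then (13) gives
$$\tfrac1{16}\|e_1\|^4\le8L^2(1+L)R^2\|e_0\|\|e_1\|,$$
which proves (ii).

The recursion gives $(S+G)Sx=x$. For any $y$, the sequence $Sy+Gy,\ y,\ Sy,\ S^2y,\dots$ is a regular orbit, so $S(S+G)y=y$. Hence $S^{-1}=S+G$. Both $S$ and $S^{-1}$ are continuous by (ii), and (i) follows.

Being monotone, continuous and everywhere defined, $S$ is maximal monotone. Let $\mathcal M$ be as in (iii), and let $x_1\in\mathcal Mx_0$. Then $x_0-Gx_1\in\mathcal Mx_1$, and by induction the orbit of $(x_0,x_1)$ satisfies $x_{k+1}\in\mathcal Mx_k$ for all $k$. Monotonicity of $\mathcal M$ gives $p_k\ge0$, so $x_1=Sx_0$ by Theorem 3.1. Maximality now yields $\mathcal M=S$. ∎

Next we show that $S$ is an integrator for (3). No smoothness of $T$ is needed.

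**Theorem 3.5.** *Let $x(t)$ solve (3) with $x(0)=x_0$. Then, for all $h>0$ and $k\ge1$,*
$$\|S^kx_0-x(kh)\|\le h\big(5+6\sqrt{\lambda kh}\big)\|\dot x(0)\| .$$

*Proof.* Let $v=\|\dot x(0)\|$. Since $\dot x=-Gx/(2h)$, the function $\dot x$ is locally Lipschitz. Applying (5) to $x(s)$ and $x(t)$ and letting $s\to t$, we get
$$\langle\ddot x,\dot x\rangle\le-\frac1{2\lambda}\|\ddot x\|^2\quad\text{a.e.}$$
Hence $\|\dot x\|\le v$ and $\int_0^\infty\|\ddot x\|^2\,dt\le\lambda v^2$.

Apply Lemma 2.5 to $x_j=S^jx_0$ and $y_j=x(jh)$. Then
$$r_j=\int_{(j-1)h}^{(j+1)h}\big(\dot x(jh)-\dot x(t)\big)\,dt,$$
and so
$$\varrho:=\sum_{j=1}^{k-1}\|r_j\|\le2h\int_0^{kh}\|\ddot x\|\,dt\le2hv\sqrt{\lambda kh}.$$
As $\|Gx_0\|=2hv$, Theorem 3.1(i) gives $\|w_j\|\le\omega:=(5+\sqrt L)hv$.

Let $E=\max_{j\le k}\|e_j\|$. Since $e_0=0$, (8) gives $\langle e_j,e_{j+1}\rangle\le\varrho E$ for $j<k$. By (7), $E^2\le2\varrho E+\omega^2$, and therefore $E\le2\varrho+\omega$. It remains to note that $\sqrt L\le2\sqrt{\lambda kh}$. ∎

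**Theorem 3.6.** *Let $T$ be the map (2) of a solvable, boundedly linearly regular SCFP. Then, for all $h>0$ and $x_0\in\mathbb R^n$, the sequence $x_k=S^kx_0$ converges R-linearly to a solution.*

*Proof.* Put $\delta_k=\operatorname{dist}(x_k,\Lambda)$ and $\varrho_k=\|Tx_k-x_k\|$. Lemma 2.1 with $z=P_\Lambda x_k$ gives
$$c_\gamma\operatorname{dist}^2(Ax_k,Q)\le\delta_k^2-\|Tx_k-z\|^2\le2\delta_k\varrho_k .$$
The points $Tx_k$ form a bounded subset of $C$. With the corresponding constant $\kappa$,
$$\delta_k\le\varrho_k+\kappa\operatorname{dist}(ATx_k,Q)\le(1+\kappa\|A\|)\varrho_k+\kappa\sqrt{2\delta_k\varrho_k/c_\gamma}.$$
Thus $\delta_k\le2(1+\kappa\|A\|+\kappa^2/c_\gamma)\varrho_k$.

Let $\Gamma_k=\sum_{j\ge k}\|Gx_j\|^2$. Applying Theorem 3.1(ii) to the orbit started at $x_k$, we find a constant $K>1$ such that
$$\Gamma_k\le L(1+L)\delta_k^2\le K\|Gx_k\|^2=K(\Gamma_k-\Gamma_{k+1}).$$
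So $\Gamma_k$ decays geometrically, and hence so does $\|d_k\|\le\sqrt{\Gamma_k}$. ∎

It remains to describe the orbits with $x_1\neq Sx_0$.

**Theorem 3.7.** *The following statements hold.*

*(i) If $x_1\neq Sx_0$, there is $c>0$ such that $\langle d_k,d_{k+1}\rangle\le-c$ for all large $k$.*

*(ii) If an orbit is bounded, then $(x_{2k})$ and $(x_{2k+1})$ converge weakly to points of $\Lambda$. When $\mathcal H=\mathbb R^n$, these two points coincide if and only if $x_1=Sx_0$.*

*(iii) When $\mathcal H=\mathbb R^n$, the orbit of Lebesgue almost every pair $(x_0,x_1)\notin\Lambda\times\Lambda$ is unbounded.*

*Proof.* (i) By Theorem 3.1, some $p_k$ is negative, and $(p_k)$ is nonincreasing.

(ii) The sequence $(q_k)$ is bounded, so $Gx_k\to0$ by (9). Hence all weak cluster points lie in $\Lambda$.

Apply (8) to the orbit and to $a,b,a,b,\dots$, where $a,b\in\Lambda$. It shows that $\langle x_{2k}-a,x_{2k+1}-b\rangle$ converges. Subtracting the same expression with $b'\in\Lambda$ in place of $b$, we see that $\langle x_{2k},b-b'\rangle$ converges for all $b,b'\in\Lambda$. If $b$ and $b'$ are weak cluster points of $(x_{2k})$, this gives $\langle b,b-b'\rangle=\langle b',b-b'\rangle$, so $b=b'$. The odd terms are treated by varying $a$. The last assertion is Remark 1.

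(iii) The homeomorphism $\Phi(x,y)=(y,x-Gy)$ preserves Lebesgue measure, by Fubini's theorem. Let $W$ be the compact set of pairs whose orbits stay in a given closed ball centered at $0$. Then $\Phi(W)\subset W$, and these two sets have the same measure. With $\psi(x,y)=\langle x-z,y-z\rangle$ and $z\in\Lambda$, (9) gives
$$0=\int_W(\psi-\psi\circ\Phi)\ge\frac1L\int_W\|Gy\|^2\,dx\,dy .$$
So $Z=\{(x,y)\in W:Gy\neq0\}$ is a null set, and so is $\Phi^{-1}(Z)$.

If $(x,y)\in W$ lies in neither set, then $Gy=0$ and $\Phi(x,y)=(y,x)\in W\setminus Z$, whence $Gx=0$. Thus $W\setminus(\Lambda\times\Lambda)$ is null. Take the union over balls of integer radius. ∎

**Remark 2.** If the SCFP has a unique solution, then every $x_1\neq Sx_0$ gives an unbounded orbit.

If $C$ is bounded, unbounded orbits grow geometrically. Indeed, (4) is then a linear recurrence with bounded forcing $2h\lambda Tx_k$. Its characteristic roots are $\rho=\sqrt{1+h^2\lambda^2}-h\lambda\in(0,1)$ and $-1/\rho$. Hence $x_k=(-1/\rho)^kv+O(1)$ for some vector $v$.

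## 4. Application to convergent algorithms

The point $Sx_0$ depends on the whole future of the orbit. We give two modifications of (4) that do not require it.

The first follows the boundary value idea of [1]. Given $x_0$ and $N\ge1$, consider the system
$$y_0=x_0,\qquad y_{k+1}=y_{k-1}-Gy_k\quad(1\le k\le N),\qquad y_{N+1}=y_N. \tag{15}$$
Define the continued fraction $S_0=I$, $S_{j+1}=(G+S_j)^{-1}$. By Lemma 2.2(c) and induction, each $S_j$ is well defined, Lipschitz and strongly monotone.

**Theorem 4.1.** *For every $h>0$, system (15) has a unique solution, and $y_1=S_Nx_0$. For the regular orbit $x_k=S^kx_0$,*
$$\|y_N-x_N\|\le\|d_N\|,\qquad\max_{k\le N}\|y_k-x_k\|\le\Big(1+\tfrac12\sqrt{LN}\Big)\|d_N\| .$$
*Both bounds tend to $0$ as $N\to\infty$. In particular, $S_Nx_0\to Sx_0$, and the end point $y_N$ converges weakly to a point of $\Lambda$.*

*Proof.* By backward induction on $k$, (15) is equivalent to $y_0=x_0$ and $y_{k+1}=S_{N-k}y_k$ for $0\le k\le N$. This gives the first assertion.

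Compare $(x_k)$ and $(y_k)$. Here $e_0=0$ and $e_{N+1}-e_N=d_N$, so (7) and (8) give
$$\Big\|\frac{e_N+e_{N+1}}2\Big\|^2+\frac1L\sum_{k=1}^N\|g_k\|^2\le\frac14\|d_N\|^2 .$$
Hence $\|e_N\|\le\|d_N\|$, $\|e_{N+1}\|\le\|d_N\|$ and $\sum_{k=1}^N\|g_k\|\le\frac12\sqrt{LN}\,\|d_N\|$. The bounds now follow from $e_{k-1}=e_{k+1}+g_k$. They tend to $0$ because $\|d_N\|=o(1/\sqrt N)$ by Theorem 3.1. ∎

Molchanov [11] studied continued fractions of convex functions under quantitative bounds on their terms. When $G$ is a gradient, our results solve the corresponding fixed point equation with no growth condition from below. Here $\varphi^*$ denotes the Legendre–Fenchel conjugate.

**Corollary 4.2.** *Let $f:\mathcal H\to\mathbb R$ be convex, have a Lipschitz gradient and attain its minimum. Then exactly one proper lower semicontinuous convex function $\varphi$ satisfies $\varphi^*=\varphi+f$.*

*Proof.* By the Baillon–Haddad theorem [2], $G=\nabla f$ satisfies (5) for some $L>0$, and it has a zero. Sums and inverses preserve cyclic monotonicity. So every $S_N$ is cyclically monotone, and so is the pointwise limit $S$.

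By Rockafellar's theorem [2], $S=\partial\varphi$ for a proper lower semicontinuous convex function $\varphi$. Theorem 3.4(i) gives $\partial\varphi^*=\partial(\varphi+f)$, so $\varphi^*=\varphi+f+c$ for a constant $c$. Then $\varphi+c/2$ is a solution.

By Theorem 3.4(iii), every solution has subdifferential $S$. The equation then determines the additive constant. ∎

The second modification is explicit. Theorem 3.1 shows that failure of (4) always reveals itself by an obtuse turn, which suggests an adaptive restart in the spirit of [13].

Given a point $u_i$, set $x_0=u_i$, take the Euler step $x_1=x_0-\frac12Gx_0$, and continue with (4). If the first obtuse turn occurs at $x_m$, keep $x_0,\dots,x_m$ and start a new run from
$$u_{i+1}=\tfrac12(x_{m-1}+x_m).$$

**Theorem 4.3.** *Let $h\lambda<1$. For every $u_0$, the sequence of all points kept by the restarted scheme converges weakly to a point of $\Lambda$.*

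*Proof.* If there are finitely many restarts, Theorem 3.1 applies to the last run. Suppose that there are infinitely many. Fix $z\in\Lambda$, consider run $i$, and put $\sigma_i^2=\sum_{k=0}^{m-1}\|Gx_k\|^2$.

We have $\|d_0\|=\frac12\|Gx_0\|$. By (6), $\|d_k\|\le\|Gx_k\|$ for $1\le k<m$. By (5),
$$q_0\le\|u_i-z\|^2-\frac1{2L}\|Gx_0\|^2 .$$
Since $L<4$, the number $c=\frac12(\frac1L-\frac14)$ is positive. From (7) and (9) we obtain, both for $m=1$ and for $m\ge2$,
$$\|u_{i+1}-z\|^2=q_{m-1}+\tfrac14\|d_{m-1}\|^2\le\|u_i-z\|^2-c\,\sigma_i^2 .$$
Thus $\|u_i-z\|$ converges and $\sigma_i\to0$.

For $0\le k<m$ we have $\|d_k\|\le\sigma_i$ and
$$\|u_{i+1}-z\|^2-\tfrac14\sigma_i^2\le q_k\le\|u_i-z\|^2 .$$
By (12), the distances from the kept points to $z$ converge. Moreover, $\|Gx_k\|\le(1+L)\sigma_i$ for $0\le k\le m$. Lemma 2.2 completes the proof. ∎

## 5. Examples

**Example 1** (The linear equation problem). Let $C=\mathbb R^n$, $Q=\{b\}$ and $Az=b$. With $M=h\lambda\gamma A^TA$, we have $Gx=2M(x-z)$ and
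$$Sx=z+\big(\sqrt{I+M^2}-M\big)(x-z).$$
Along an eigenvector of $M$ with eigenvalue $\mu>0$, the components of $x_k-z$ have the form $\alpha\rho^k+\beta(-1/\rho)^k$, where
$$\rho=\sqrt{1+\mu^2}-\mu=e^{-\operatorname{arsinh}\mu}>e^{-\mu}>1-\mu .$$
So for $x_0\notin\Lambda$, both the Euler start and the exact value $x_1=x(h)$ lead to geometric blow-up. This is the classical weak instability. If $x_1-Sx_0$ is a nonzero vector of $\ker A$, the orbit is bounded and its even and odd terms have different limits.

**Example 2** (Divergence that looks like convergence). Let $n=m=1$, $A=\gamma=1$, $C=\mathbb R$ and $Q=(-\infty,0]$. Then $Gx=2\mu\max\{x,0\}$ with $\mu=h\lambda$. For $x>0$ we have $Sx=\rho x$, with $\rho$ as in Example 1.

Take $x_0,x_1>0$ with $x_1\neq\rho x_0$. Up to the first index $K$ with $x_K\le0$, we have $x_k=\alpha\rho^k+\beta(-1/\rho)^k$ with $\alpha>0$ and $\beta\neq0$. Writing $c=x_{K-1}$, the orbit continues as
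$$x_{K-1+2j}=c,\qquad x_{K+2j}=x_K-2\mu cj,\qquad j\ge0,$$
so it is unbounded. The inequalities $x_K\le0<x_{K-2}$ give $c\le2\sqrt{\alpha|\beta|}/\rho$.

For the Euler start, $\beta=O(h^2)$ and therefore $c=O(h)$. After step $K$, the orbit stays within $O(h)$ of $\Lambda$ and drifts by $O(h)$ per unit time. A plot over a bounded time window can therefore suggest convergence for an unbounded orbit.

**Example 3** (The exponent $\frac13$ is optimal for nonexpansive maps). Let $h\lambda=1$, so that $L=4$, and identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For small $\theta>0$, put
$$\zeta=e^{-\theta^2+i\theta},\qquad\rho=|\zeta|,\qquad\eta=\frac\theta{20},\qquad\xi_k=\begin{cases}\eta\rho^k,&k\text{ odd},\\ \theta^2\eta\rho^k,&k\text{ even}.\end{cases}$$
Let $x_k^\pm=(\zeta^k,\pm\xi_k)$. On the set $D=\{0\}\cup\{x_k^\pm:k\ge0\}$, define $G0=0$ and
$$Gx_k^\pm=x_{k-1}^\pm-x_{k+1}^\pm=(\omega\zeta^k,\pm\chi_k),\qquad\omega=\zeta^{-1}-\zeta,\quad\chi_k=\xi_{k-1}-\xi_{k+1}.$$
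For small $\theta$,
$$\operatorname{Re}\omega-\tfrac14|\omega|^2=\theta^2+O(\theta^4)\ge\tfrac12\theta^2,\qquad0\le\chi_k\le3\xi_k,\qquad\chi_k\le3\theta^2\eta\rho^k .$$

We verify (5) on $D$. The first two estimates give (5) for the pairs $(x_k^\pm,0)$ and $(x_k^+,x_k^-)$.

Now take two points with indices $j<k$ and arbitrary signs. For every integer $l\ge1$ we have $|1-\zeta^l|\ge\theta/2$. Indeed, $|1-\zeta^l|\ge\sin l\theta$ if $l\theta\le\pi/2$, and $|1-\zeta^l|\ge1-e^{-\pi\theta/2}$ otherwise. Thus, in the expression
$$\langle Gx-Gy,x-y\rangle-\tfrac14\|Gx-Gy\|^2,$$
the complex coordinate contributes at least $\frac18\theta^4\rho^{2j}$. The real coordinate contributes at least
$$-12\theta^2\eta^2\rho^{2j}-9\theta^4\eta^2\rho^{2j}\ge-\tfrac{21}{400}\theta^4\rho^{2j}.$$
The sum is positive, so (5) holds on $D$.

Hence $T=I-\frac12G$ is nonexpansive on $D$. By Kirszbraun's theorem it extends to a nonexpansive map of $\mathbb R^3$ fixing $0$. Both sequences $(x_k^\pm)$ are convergent orbits of the extension, so $Sx_0^\pm=x_1^\pm$. We have $\|x_0^\pm\|\le2$ and
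$$\|x_0^+-x_0^-\|=\frac{\theta^3}{10},\qquad\|Sx_0^+-Sx_0^-\|=\frac{\rho\theta}{10}.$$
Letting $\theta\to0$, we see that the exponent in Theorem 3.4(ii) cannot be increased with a constant depending only on $L$ and $R$.

The direct sum of these maps over a sequence $\theta\to0$ is a single nonexpansive map on $\ell^2(\mathbb R^3)$. Its map $S$ is not Hölder continuous on the closed ball of radius $2$ for any exponent above $\frac13$.

## 6. Conclusion

For a solvable SCFP with $0<\gamma<2/\|A\|^2$, the starting pairs for which the central difference scheme converges form the graph of a monotone homeomorphism $S$. On this graph the scheme is a one-step method with the convergence behavior of system (3). Off the graph it never converges, and outside $\Lambda\times\Lambda$ it is almost always unbounded. Convergence is restored by a terminal condition for every $h>0$, and by restarting at obtuse turns when $h\lambda<1$.

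We have proved that the Hölder exponent $\frac13$ is optimal only in the class of all nonexpansive maps. We do not know whether it can be improved for maps of the special form (2).
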